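\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\tail}{\mathscr{T}}
\newcommand{\cost}{\mathscr{C}}
\newcommand{\aon}{\mathsf{on}}
\newcommand{\aoff}{\mathsf{off}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp time horizons for a randomly perturbed dc/dc converter}
\author{Claude}
\date{Autonomous unpublished manuscript}

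\begin{abstract}
We consider a first-order {\sc dc}/{\sc dc} buck converter which starts on its period-one orbit and whose input carries white noise of size $\eps$. For a range of parameters in which the orbit is stable, Pahlajani showed that the Skorokhod distance between the noisy and noiseless trajectories vanishes as $\eps\searrow0$ on integer time horizons $\T_\eps=\mathscr{O}(\eps^{-\nu})$, $\nu<2/3$. We find the necessary and sufficient condition on $\T_\eps$ for this law of large numbers, for all positive parameters with the reference level below the {\sc on} equilibrium. Let $-\rho$ be the multiplier of the orbit. The condition is $\eps^2\log\T_\eps\to0$ if $\rho<1$, and $\eps\rho^{\T_\eps}\to0$ if $\rho>1$. If $\rho=1$, it is $\eps^2\log\T_\eps\to0$, $\eps^2\T_\eps\to0$ or $\eps\T_\eps\to0$, according as the {\sc off} resistance is greater than, equal to or less than the {\sc on} resistance. For $\rho<1$, we also show that the distance on $[0,\T]$ has $L^p$ norm of order $\eps\sqrt{\log(1+\T)}$ for all $\eps\in(0,1)$ and $\T\in\BN$, and we compute the exact constant when $\T\to\infty$ and $\eps^2\log\T\to0$.
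\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
Power electronic circuits work by alternating between several configurations, each with its own ordinary differential equation ({\sc ode}). They are therefore standard examples of piecewise-smooth dynamical systems \cite{dBBCK}. In the first-order buck converter \cite{BKYY}, a clock turns a switch {\sc on}, and the switch goes {\sc off} when the inductor current reaches a reference level. The intended mode of operation is an orbit with the period of the clock. If the input voltage is noisy, the {\sc on} dynamics become a stochastic differential equation ({\sc sde}) and the switching times become random. One would then like to know for how long, and how closely, the circuit follows the orbit.

Pahlajani \cite{Pah} formulated this problem and proved a functional law of large numbers ({\sc flln}). Under inequalities on the parameters which imply linear stability, the Skorokhod distance between the perturbed trajectory and the orbit tends to zero in $L^p$ on horizons $\T_\eps=\mathscr{O}(\eps^{-\nu})$, $0\le\nu<2/3$, where $\eps$ is the size of the noise. We know of no later improvement for this model. Khan and Pahlajani \cite{KP1,KP2} have obtained laws of large numbers and fluctuation results on fixed horizons for systems with impulses. In both \cite{Pah} and \cite{KP2}, the Skorokhod distance is bounded from above by means of one piecewise-linear time deformation.

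Much more is known for smooth systems. A small noise diffusion leaves a neighbourhood of an attracting equilibrium after an exponentially long time \cite{FW}. The time is logarithmic for a hyperbolic unstable equilibrium \cite{Kif} and polynomial for a degenerate repelling one \cite{GM,Mik}. Exit times for random Poincar\'e maps and for nonlinear autoregressions are studied in \cite{HM,HJ}. Baxendale and Mayberry \cite{BM} approximate the threshold-crossing times of a noisy integrate-and-fire neuron by a Gaussian perturbation of a deterministic map. These works suggest which time scales to expect, but they do not treat the converter or its distance from the orbit in path space.

In this paper we determine exactly which integer horizons admit the {\sc flln}, for the converter started on its period-one orbit. We assume only that the parameters are positive and that the reference level lies below the {\sc on} equilibrium. If the orbit is linearly stable, as it is in \cite{Pah}, the {\sc flln} holds if and only if $\T_\eps=\exp(o(\eps^{-2}))$. If it is linearly unstable, the horizon is logarithmic. On the stability boundary there are three different answers, selected by the sign of the difference between the two resistances (Theorem \ref{T:main}). In the linearly stable case we also find the order of the distance on every integer horizon, and its exact asymptotic value on growing horizons for which the {\sc flln} holds (Theorem \ref{T:rate}).

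From \cite{Pah} we take the ideas of following the switching times cycle by cycle and of aligning the jumps by a random time deformation. We add two ingredients. First, in a suitable coordinate the switching times satisfy an exact recursion with martingale noise, to which classical normal forms apply. Second, we minimise over \emph{all} time deformations to first order, by reducing the problem to Lipschitz extension.

Section \ref{S:Problem} describes the model and derives the recursion. Section \ref{S:Main} states the theorems and deduces them from two propositions and several lemmas. Those lemmas are proved in Section \ref{S:Proofs}.

\section{Problem Description}\label{S:Problem}
The model is that of \cite{Pah}. Its state is a pair $(x,y)\in\mathscr{Z}\triangleq\BR\times\{0,1\}$, where $x$ is the inductor current and $y$ equals $1$ in the {\sc on} configuration and $0$ in the {\sc off} configuration. The parameters are the rescaled input voltage $\beta$, the rescaled resistances $\alpha_\aon,\alpha_\aoff$ and the reference level $x_{\mathsf{ref}}$. We abbreviate
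\[
a\triangleq\alpha_\aon,\qquad b\triangleq\alpha_\aoff,\qquad r\triangleq x_{\mathsf{ref}},\qquad m\triangleq\beta/a .
\]

\begin{assumption}\label{A:par}
We have $a,b,\beta>0$ and $0<r<m$.
\end{assumption}

This assumption is in force throughout. The letters $c,C$ denote positive constants which may change from line to line. Like the constants implied by $\mathscr{O}(\cdot)$, they depend only on the parameters unless otherwise indicated.

\subsection{Deterministic switching system}
The current $x(t)$ is continuous and solves
\[
\frac{dx}{dt}=-ax+\beta\quad\text{when }y(t)=1,\qquad\qquad \frac{dx}{dt}=-bx\quad\text{when }y(t)=0 .
\]
The right-continuous function $y$ falls to $0$ when $x$ reaches $r$, and returns to $1$ at the first integer time strictly afterwards. We write $z(t)\triangleq(x(t),y(t))$.

\subsection{Random perturbations}
Let $W$ be a standard Brownian motion with filtration $(\filt_t)$, and let $\eps\in(0,1)$. The process $Z^\eps=(X^\eps,Y^\eps)$ obeys the same rules, except that in the {\sc on} configuration
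\begin{equation}\label{E:sde}
dX^\eps_t=(-aX^\eps_t+\beta)\,dt+\eps\,dW_t .
\end{equation}
Set $\sigma_0\triangleq0$. The $n$-th {\sc on} phase ends at $\tau_n\triangleq\inf\{t>\sigma_{n-1}:X^\eps_t=r\}$, and the next begins at $\sigma_n\triangleq\lfloor\tau_n\rfloor+1$. Since \eqref{E:sde} has Gaussian transition densities, almost surely no $\tau_n$ is an integer. In that case $Y^\eps_k=1$ and $X^\eps_k<r$ at every integer time $k\ge1$.

All our stochastic integrals have smooth deterministic integrands, and we define them through integration by parts. Thus $Z^\eps$ is defined for every continuous path of $W$ and for all $\eps$ at once.

\subsection{The periodic orbit}
An orbit of period one which is {\sc on} during $[0,\theta)$ and {\sc off} during $[\theta,1)$ must start from
\begin{equation}\label{E:orbit}
x^*\triangleq m-(m-r)e^{a\theta}=re^{-b(1-\theta)} .
\end{equation}
As $\theta$ runs over $[0,1]$, the middle expression decreases from $r$ and the last one increases to $r$. Hence \eqref{E:orbit} determines a unique $\theta\in(0,1)$. From now on,
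\[
z(0)=Z^\eps_0=(x^*,1).
\]
Put $v_0\triangleq\beta-ax^*$, $v(t)\triangleq v_0e^{-at}$, $w(t)\triangleq1/v(t)$ and $x_\aon(t)\triangleq m-v(t)/a$. Then $x(t)=x_\aon(t)$ on $[0,\theta]$, $x(t)=re^{-b(t-\theta)}$ on $[\theta,1]$, and $x_\aon'=v$. The time-one map of the deterministic system has derivative $-\rho$ at $x^*$, where
\begin{equation}\label{E:rho}
\rho\triangleq\frac{bx^*}{v_0}=\frac{b\,(1-e^{-a\theta})}{a\,(e^{b(1-\theta)}-1)} .
\end{equation}
Given $a,b,\beta$, every $\theta\in(0,1)$ arises from some $r\in(0,m)$, as one sees by solving \eqref{E:orbit} for $r$. So $\rho$ takes every value in $(0,\infty)$. The hypotheses of \cite{Pah} imply $\rho<1$; see \cite[Proposition 2.2]{Pah}.

\subsection{Explicit formulas}
For $n\in\BN$ and $t\in[0,1]$, let
\[
N_n(t)\triangleq-\int_0^tw(s)\,dW_{n-1+s},\qquad q(t)\triangleq\int_0^tw(s)^2\,ds=\frac{e^{2at}-1}{2av_0^2}.
\]
The $N_n$ are independent, and each is a Brownian motion run with the clock $q$. Define
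\[
\psi(s)\triangleq\frac{e^{as}-1}{a},\qquad g(\xi)\triangleq-\frac{\rho}{b}\left[(1+a\xi)^{b/a}-1\right]\quad(\xi>-1/a),
\]
so that $g(0)=0$ and $g'(0)=-\rho$. Fix $\delta_0\in(0,1\wedge a^{-1})$ such that $|\psi^{-1}|\le\frac12(\theta\wedge(1-\theta))$ on $[-\delta_0,\delta_0]$. Set $\xi_0\triangleq0$ and, for as long as $|\xi_{n-1}|\le\delta_0$, put
\begin{equation}\label{E:chain}
\begin{aligned}
S_n&\triangleq1\wedge\inf\{t\in[0,1]:\psi(t-\theta)\ge g(\xi_{n-1})+\eps N_n(t)\},\\
\xi_n&\triangleq g(\xi_{n-1})+\eps N_n(S_n).
\end{aligned}
\end{equation}
For $0<\delta\le\delta_0$, let $\chi_\delta\triangleq\inf\{n:|\xi_n|>\delta\}$, a stopping time for $(\filt_n)$. We suppress the dependence of these quantities on $\eps$.

\begin{proposition}\label{P:formulas}
Let $n\in\BN$, $n\le\chi_{\delta_0}$. Then $Y^\eps=1$ on $[n-1,n-1+S_n)$, and
\begin{equation}\label{E:on}
X^\eps_{n-1+t}=x_\aon(t)-v(t)\left[g(\xi_{n-1})+\eps N_n(t)\right]\qquad\text{for }0\le t\le S_n .
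\end{equation}
If $S_n=1$, then $\xi_n\ge\psi(1-\theta)>\delta_0$. If $S_n<1$, then $\tau_n=n-1+S_n$, $\sigma_n=n$, $\xi_n=\psi(S_n-\theta)$, and
\begin{equation}\label{E:off}
X^\eps_{n-1+t}=re^{-b(t-S_n)}\quad\text{for }S_n\le t\le1,\qquad X^\eps_n=x^*-v_0\,g(\xi_n).
\end{equation}
\end{proposition}

\begin{proof}
Assume inductively that $\sigma_{n-1}=n-1$ and $X^\eps_{n-1}=x^*-v_0g(\xi_{n-1})<r$. The solution of \eqref{E:sde} from this point is the right side of \eqref{E:on}. Since $x_\aon(t)-r=v(t)\psi(t-\theta)$, the time $S_n$ is its first passage time to $r$, truncated at $1$. The assertions about $\xi_n$, $\tau_n$ and $\sigma_n$ follow by continuity. If $S_n<1$, the {\sc off} equation gives the first formula in \eqref{E:off}. Consequently $X^\eps_n=x^*e^{b(S_n-\theta)}=x^*(1+a\xi_n)^{b/a}$, which is less than $r$ and equals $x^*-v_0g(\xi_n)$ by \eqref{E:rho}.
\end{proof}

We shall answer two questions.
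\begin{itemize}
\item Precisely which horizons $\T_\eps$ allow $Z^\eps$ to converge to $z$?
\item When $\rho<1$, how large is the distance between them?
\end{itemize}

\section{Main Result}\label{S:Main}
We use the same Skorokhod metric as \cite{Pah}; see also \cite{Bil}. For $\T\in\BN$, let $\Lambda_\T$ consist of the increasing bijections $\lambda$ of $[0,\T]$ with
\[
\gamma_\T(\lambda)\triangleq\sup_{0\le s<t\le\T}\left|\log\frac{\lambda(t)-\lambda(s)}{t-s}\right|<\infty .
\]
Give $\mathscr{Z}$ the Euclidean distance. The quantity of interest is
\[
D^\eps_\T\triangleq d_{[0,\T]}(Z^\eps,z)=\inf_{\lambda\in\Lambda_\T}\cost(\lambda),\qquad
\cost(\lambda)\triangleq\gamma_\T(\lambda)\vee\sup_{0\le t\le\T}\big|Z^\eps_{\lambda(t)}-z(t)\big| .
\]

\begin{theorem}[Main Theorem]\label{T:main}
Let Assumption \ref{A:par} hold, let $z(0)=Z^\eps_0=(x^*,1)$, and let $\T_\eps\in\BN$ for $\eps\in(0,1)$. Define
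\[
\Theta(\eps,\T)\triangleq\begin{cases}
\eps^2\log\T&\text{in Case I: $\rho<1$, or $\rho=1$ and $\alpha_\aoff>\alpha_\aon$,}\\
\eps^2\,\T&\text{in Case II: $\rho=1$ and $\alpha_\aoff=\alpha_\aon$,}\\
\eps\,\T&\text{in Case III: $\rho=1$ and $\alpha_\aoff<\alpha_\aon$,}\\
\eps\,\rho^{\T}&\text{in Case IV: $\rho>1$.}
\end{cases}
\]
The following statements about the limit $\eps\searrow0$ are equivalent.
\begin{enumerate}
\item[(i)] $\Theta(\eps,\T_\eps)\to0$.
\item[(ii)] $D^\eps_{\T_\eps}\to0$ in $L^p$ for every $p\in[1,\infty)$.
\item[(iii)] $D^\eps_{\T_\eps}\to0$ in probability.
\end{enumerate}
\end{theorem}

The answer to the second question involves the linearisation of \eqref{E:chain}, namely
\[
\eta_0\triangleq0,\qquad\phi_n(t)\triangleq-\rho\,\eta_{n-1}+N_n(t)\quad(0\le t\le\theta),\qquad\eta_n\triangleq\phi_n(\theta).
\]
Let $\ell\triangleq\theta\wedge(1-\theta)\wedge\min_{\theta\le t\le1}\{1-t+1/(b\,x(t))\}$. For $\phi\in C[0,\theta]$, put
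\begin{equation}\label{E:norm}
\|\phi\|_*\triangleq\frac{|\phi(\theta)|}{\ell}\vee\max_t\frac{|\phi(t)|}{t+w(t)}\vee\max_t\frac{|\phi(\theta)-\phi(t)|}{\theta-t+w(t)}\vee\max_{s\le t}\frac{|\phi(t)-\phi(s)|}{t-s+w(s)+w(t)},
\end{equation}
where $s,t$ range over $[0,\theta]$. Note that $\|\phi\|_*\le C\|\phi\|_\infty$. For $\rho<1$, set $q_\infty\triangleq q(\theta)/(1-\rho^2)$ and
\begin{equation}\label{E:Sigma}
\Sigma\triangleq\frac{\sqrt{q_\infty}}{\ell}\vee\max_{0\le t\le\theta}\frac{\sqrt{\rho^2q_\infty+q(t)}}{t+w(t)}\vee\max_{0\le t\le\theta}\frac{\sqrt{q(\theta)-q(t)}}{\theta-t+w(t)} .
\end{equation}

\begin{theorem}\label{T:rate}
In the setting of Theorem \ref{T:main}, suppose that $\rho<1$, and let $p\in[1,\infty)$.
\begin{enumerate}
\item[(a)] There are $c,C_p>0$ such that for all $\eps\in(0,1)$ and all $\T\in\BN$,
\[
c\,\eps\sqrt{\log(1+\T)}\le\|D^\eps_\T\|_{L^p}\le C_p\,\eps\sqrt{\log(1+\T)} .
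\]
\item[(b)] For fixed $\T\in\BN$, $D^\eps_\T/\eps\to\max_{n\le\T}\|\phi_n\|_*$ almost surely and in $L^p$ as $\eps\searrow0$.
\item[(c)] If $\T_\eps\to\infty$ and $\eps^2\log\T_\eps\to0$ as $\eps\searrow0$, then
\[
\frac{D^\eps_{\T_\eps}}{\eps\sqrt{2\log\T_\eps}}\to\Sigma\qquad\text{almost surely and in }L^p.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Case I contains \cite[Theorem 3.1]{Pah}. For $\rho<1$ and $\T_\eps=\lfloor\eps^{-\nu}\rfloor$ with any $\nu>0$, the distance is asymptotic to $\Sigma\,\eps\sqrt{2\nu\log(1/\eps)}$. In the circuit, $\alpha_\aoff-\alpha_\aon$ is the rescaled diode resistance. Thus Case II describes an ideal diode, while Case III serves to complete the mathematical classification.
\end{remark}

The four cases arise as follows. The trajectories stay close as long as $\xi_n$ and the noise in each cycle stay small. In Case I the map $g$ is attracting, and only an exceptionally noisy cycle can do harm. In Case II we have $g(\xi)=-\xi$, so errors accumulate diffusively. In Case III a cubic repulsion takes over once the errors reach $\sqrt\eps$, and in Case IV they grow geometrically.

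We first compare $D^\eps_\T$ with the sequence $(\xi_n)$ path by path, in Proposition \ref{P:path}. We then study the exit times $\chi_\delta$ in Proposition \ref{P:exit}. The noise is measured by
\[
M_\T\triangleq\max_{n\le\T}\max_{0\le t\le1}|N_n(t)|,\qquad\osc_\T(\delta)\triangleq\max_{n\le\T}\max_{|t-s|\le\delta}|N_n(t)-N_n(s)| .
\]
For $1\le n<\chi_{\delta_0}$, we write $\Delta_n\triangleq S_n-\theta$ and
\[
\tilde\phi_n(t)\triangleq\Delta_n+\eps\,(N_n(t)-N_n(\theta)),\qquad0\le t\le\theta .
\]
Finally, let $R\triangleq\delta^2+\eps\osc_\T(\delta)$. Observe that $R\le3\delta$ if $\eps M_\T\le\delta\le1$.

\begin{proposition}\label{P:path}
There are $c,C>0$ such that the following hold for every path of $W$ and all $\eps\in(0,1)$, $\T\in\BN$, $\delta\in(0,\delta_0]$.
\begin{enumerate}
\item[(a)] $D^\eps_\T\le C(1+\eps M_\T)$.
\item[(b)] If $\chi_\delta\le\T$, then $D^\eps_\T\ge c\delta$.
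\item[(c)] If $\chi_\delta>\T$ and $\eps M_\T\le\delta\le c$, then
\[
D^\eps_\T\le C\delta\qquad\text{and}\qquad\Big|D^\eps_\T-\max_{n\le\T}\|\tilde\phi_n\|_*\Big|\le CR .
\]
\end{enumerate}
\end{proposition}

The proof uses two lemmas on time deformations. For $\phi\in C[0,\theta]$, let $\mathscr{A}(\phi)$ be the set of Lipschitz functions $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $h(\theta)=\phi(\theta)$. Put
\[
J(h,\phi)\triangleq\Lip(h)\vee\max_{0\le t\le\theta}v(t)|h(t)-\phi(t)|\vee\max_{\theta\le t\le1}b\,x(t)|h(t)-\phi(\theta)| .
\]

\begin{lemma}\label{L:deform}
{\rm(a)} If $\lambda\in\Lambda_\T$ and $\cost(\lambda)<1$, then $\lambda(n)=n$ and $\lambda(n-1+\theta)=\tau_n$ for $1\le n\le\T$.

{\rm(b)} Let $K\ge1$, and suppose that $\chi_\delta>\T$ and $\eps M_\T\le\delta\le\delta_0\wedge(2K)^{-1}$. For $n\le\T$, let $h_n\in\mathscr{A}(\tilde\phi_n)$ satisfy $\Lip(h_n)\le K\delta$. Then
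\begin{equation}\label{E:lambda}
\lambda(n-1+t)\triangleq n-1+t+h_n(t),\qquad0\le t\le1,
\end{equation}
defines an element of $\Lambda_\T$, and $|\cost(\lambda)-\max_{n\le\T}J(h_n,\tilde\phi_n)|\le C_KR$.
\end{lemma}

\begin{lemma}\label{L:tube}
For every $\phi\in C[0,\theta]$, we have $\min_{h\in\mathscr{A}(\phi)}J(h,\phi)=\|\phi\|_*$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:path}]
(a) We always have $X^\eps\le r$, and $X^\eps>0$ in the {\sc off} phases. An {\sc on} phase starts at an integer $j$ with $X^\eps_j>0$. At a time $t\in[n-1,n]$ of this phase, where $j<n\le\T$, variation of constants gives
\[
X^\eps_t\ge\eps\int_j^te^{-a(t-s)}dW_s=-\eps v_0\sum_{k=j+1}^ne^{-a(t-k+1)}N_k\big(1\wedge(t-k+1)\big)\ge-C\eps M_\T .
\]
Now take $\lambda$ to be the identity.

(b) Let $n=\chi_\delta$. It suffices to consider $\lambda$ with $\cost(\lambda)<1$. By Lemma \ref{L:deform}(a), $\lambda(n)=n$ and $\tau_n\in(n-1,n)$, so $S_n<1$. Hence $\xi_n$ lies in $[\psi(-\theta),\psi(1-\theta)]$, where $|g'|\ge c$. By \eqref{E:off}, $\cost(\lambda)\ge|X^\eps_n-x^*|=v_0|g(\xi_n)|\ge c\delta$.

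(c) We have $|\Delta_n|=|\psi^{-1}(\xi_n)|\le C\delta$, so $\|\tilde\phi_n\|_*\le K_1\delta$ for some constant $K_1\ge1$. Apply Lemma \ref{L:deform}(b) with $K=K_1$ to the minimisers from Lemma \ref{L:tube}. For small $\delta$ this yields
\[
D^\eps_\T\le\max_{n\le\T}\|\tilde\phi_n\|_*+CR\le K_2\delta
\]
with a constant $K_2\ge1$. The infimum defining $D^\eps_\T$ may thus be restricted to those $\lambda$ with $\cost(\lambda)\le2K_2\delta$. If $8K_2\delta\le1$, Lemma \ref{L:deform}(a) shows that each of them has the form \eqref{E:lambda} with $h_n\in\mathscr{A}(\tilde\phi_n)$. Moreover, $\Lip(h_n)\le e^{2K_2\delta}-1\le4K_2\delta$. Lemma \ref{L:deform}(b) with $K=4K_2$ and Lemma \ref{L:tube} now give $\cost(\lambda)\ge\max_{n\le\T}\|\tilde\phi_n\|_*-CR$.
\end{proof}

The next two lemmas describe the effect of the noisiest of the first $\T$ cycles.

\begin{lemma}\label{L:gauss}
For $p\in[1,\infty)$ and $\T\in\BN$, we have $\|M_\T\|_{L^p}\le C_p\sqrt{\log(1+\T)}$. For each $\delta\in(0,1]$, almost surely,
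\[
\limsup_{\T\to\infty}\frac{M_\T}{\sqrt{2\log\T}}\le C,\qquad\limsup_{\T\to\infty}\frac{\osc_\T(\delta)}{\sqrt{2\log\T}}\le C\sqrt\delta .
\]
If $\rho<1$, then $\max_{n\le\T}\|\phi_n\|_*/\sqrt{2\log\T}\to\Sigma$ almost surely as $\T\to\infty$.
\end{lemma}

\begin{lemma}\label{L:lower}
Whatever the value of $\rho$, there is $c>0$ such that
\[
\BP\big\{D^\eps_\T\ge c\,\eps\sqrt{\log(1+\T)}\big\}\ge c\qquad\text{for all }\eps\in(0,1),\ \T\in\BN .
\]
\end{lemma}

We turn to the accumulation of errors over many cycles.

\begin{proposition}\label{P:exit}
Suppose that $\eps^2\log\T_\eps\to0$. Then $\Theta(\eps,\T_\eps)\to0$ if and only if $\BP\{\chi_\delta\le\T_\eps\}\to0$ for every $\delta\in(0,\delta_0]$.
\end{proposition}

For the proof we put $g$ in normal form. Let $\kappa\triangleq(b^2-a^2)/12$.

\begin{lemma}\label{L:normal}
There are $\delta_1\in(0,\delta_0]$ and $H\in C^2(\BR)$, with $H(0)=0$, $H'(0)=1$, $\frac12\le H'\le2$ and $\|H''\|_\infty<\infty$, such that
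\[
H(g(\xi))=-\rho\,H(\xi)\,(1-F(\xi))\qquad\text{for }|\xi|\le\delta_1 .
\]
Here $F\equiv0$ if $\rho\ne1$ or $a=b$. Otherwise $|F|<1$, and $F(\xi)$ lies between $\kappa\xi^2/2$ and $2\kappa\xi^2$. In Case II, $H$ is the identity.
\end{lemma}

For $\rho\ge1$, write $\chi\triangleq\chi_{\delta_1}$ and define
\begin{align*}
U_n&\triangleq(-\rho)^{-n}H(\xi_n),&Q_n&\triangleq\sum_{j=1}^{n\wedge\chi}(-\rho)^{-j}\big[H(\xi_j)-H(g(\xi_{j-1}))\big],\\
V_n&\triangleq\Big(\sum_{j=1}^n\rho^{-2j}\Big)^{1/2},&G_n&\triangleq\sum_{j=1}^n(-\rho)^{-j}N_j(\theta).
\end{align*}
Then $G_n/V_n$ has law $\mathscr{N}(0,q(\theta))$, and Lemma \ref{L:normal} gives
\begin{equation}\label{E:U}
U_n=Q_n-\sum_{j=0}^{n-1}F(\xi_j)U_j\qquad\text{for }n\le\chi .
\end{equation}

\begin{lemma}\label{L:mart}
Let $\rho\ge1$, $\eps\in(0,1)$, $\T\in\BN$ and $\delta\in(0,\delta_1]$, and let $\mathsf{n}$ be a bounded stopping time for $(\filt_n)$. Then
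\begin{align}
\BE\Big[\max_{j\le\T}|Q_{\mathsf{n}+j}-Q_{\mathsf{n}}|\;\Big|\;\filt_{\mathsf{n}}\Big]&\le C\eps V_\T\big(1+\|H''\|_\infty\,\eps V_\T\big),\label{E:Q1}\\
\BE\big[|Q_\T-\eps G_\T|\,1_{\{\chi_\delta>\T\}}\big]&\le C\eps V_\T\big(\sqrt{\delta+\eps}+\|H''\|_\infty\,\eps V_\T\big).\label{E:Q2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:exit}]
Write $\T=\T_\eps$. Since $\chi_\delta$ increases with $\delta$, we need only consider $\delta\le\delta_1$.

\emph{Case I.} Here $\Theta\to0$ by hypothesis. The compact interval $I\triangleq\{|H|\le\delta/2\}$ lies in $[-\delta,\delta]$, and $|H\circ g|<|H|$ on $I\setminus\{0\}$. Hence $\iota\triangleq\delta/2-\max_I|H\circ g|$ is positive. If $2\eps M_\T\le\iota$, then \eqref{E:chain} and induction show that $\xi_n\in I$ for all $n\le\T$. By Lemma \ref{L:gauss}, $\BP\{2\eps M_\T>\iota\}\to0$.

\emph{Cases II and IV.} Now $U_n=Q_n$ for $n\le\chi$. In Case II we have $V_\T=\sqrt\T$ and $H''=0$. In Case IV, $V_\T$ lies between two positive constants. So in both cases $\|H''\|_\infty\eps V_\T\to0$, and $\Theta\to0$ is equivalent to $A_\eps\triangleq\eps\rho^\T V_\T\to0$.

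If $\chi_\delta\le\T$, then $\max_{n\le\T}|Q_n|\ge\rho^{-\T}\delta/2$. By \eqref{E:Q1} this has probability at most $CA_\eps/\delta$, which proves one implication. Conversely, suppose that $\BP\{\chi_\delta>\T\}\to1$ for every $\delta$. On this event $|Q_\T|\le2\delta\rho^{-\T}$, so \eqref{E:Q2} yields
\[
\BE\big[V_\T^{-1}|G_\T|\,1_{\{\chi_\delta>\T\}}\big]\le2\delta/A_\eps+C\sqrt\delta+o(1).
\]
The left side tends to $\sqrt{2q(\theta)/\pi}$. If $A_\eps$ were bounded away from zero along a sequence $\eps\searrow0$, a small choice of $\delta$ would give a contradiction.

\emph{Case III, sufficiency.} Let $\eps\T\to0$. If $\chi_{\sqrt\eps}\le\T$, then \eqref{E:U} at time $\chi_{\sqrt\eps}$ gives
\[
\sqrt\eps/2\le\max_{n\le\T}|Q_n|+C\T\eps^{3/2}.
\]
The last term is $o(\sqrt\eps)$, and by \eqref{E:Q1} so is the expectation of the maximum. Therefore $\BP\{\chi_{\sqrt\eps}\le\T\}\to0$, and the same holds for any fixed $\delta$ in place of $\sqrt\eps$.

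\emph{Case III, necessity.} Suppose that $\eps\T\ge2c_0>0$ along a sequence $\eps\searrow0$, to which we restrict attention. Put $k\triangleq\lfloor c_0/\eps\rfloor$, so that $2k\le\T$. We show that $\liminf\BP\{\chi\le2k\}>0$. Let $\chi'\triangleq\chi_{K\sqrt\eps}$, where $K$ is a large constant to be chosen in terms of $c_0$ and the parameters.

On $\{\chi'>k\}$, equation \eqref{E:U} gives $|Q_k|\le K'\sqrt\eps$, where $K'\triangleq2K+Cc_0K^3$. By \eqref{E:Q2}, $|Q_k-\eps G_k|1_{\{\chi'>k\}}$ has expectation $o(\sqrt\eps)$. The variable $\sqrt\eps\,G_k$ is centred Gaussian with variance tending to $c_0q(\theta)$. Hence
\begin{equation}\label{E:stage1}
\limsup\BP\{\chi'>k\}\le\lim\BP\{\sqrt\eps\,|G_k|\le K'+1\}<1 .
\end{equation}
Next apply \eqref{E:Q1} at the stopping time $\chi'\wedge k$, with horizon $k$. If $K$ is large, Markov's inequality shows that the event
\[
E\triangleq\Big\{\chi'\le k,\ \max_{j\le k}|Q_{\chi'+j}-Q_{\chi'}|\le K\sqrt\eps/4\Big\}
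\]
has probability at least $\frac12\BP\{\chi'\le k\}$. In view of \eqref{E:stage1}, it remains to show that $\chi\le2k$ on $E$.

Suppose instead that $E$ occurs and $\chi>2k$. Put $u_j\triangleq U_{\chi'+j}-(Q_{\chi'+j}-Q_{\chi'})$ for $0\le j\le k$. By \eqref{E:U}, and because $\kappa<0$,
\[
u_{j+1}=u_j+|F(\xi_{\chi'+j})|\,U_{\chi'+j},\qquad|F(\xi_{\chi'+j})|\ge c\,U_{\chi'+j}^2 .
\]
We have $|u_0|\ge K\sqrt\eps/2$. Assume that $u_0>0$, the other sign being symmetric. By induction, $u_j\ge K\sqrt\eps/2$ and $U_{\chi'+j}\ge u_j/2$ for $j\le k$. In particular $u_j\le4\delta_1$, and $u_{j+1}\ge u_j(1+c_1u_j^2)$ for a constant $c_1\in(0,(4\delta_1)^{-2}]$ independent of $K$. It follows that
\[
u_{j+1}^{-2}\le\frac{u_j^{-2}}{1+c_1u_j^2}\le u_j^{-2}-\frac{c_1}2,\qquad\text{whence}\qquad0<u_k^{-2}\le\frac4{K^2\eps}-\frac{c_1k}2 .
\]
This is impossible for small $\eps$ if $K^2>16/(c_0c_1)$.
\end{proof}

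We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{T:main}]
Assume (i). In each of the four cases $\eps^2\log\T_\eps\to0$, so $\eps M_{\T_\eps}\to0$ in every $L^p$ by Lemma \ref{L:gauss}. Propositions \ref{P:exit} and \ref{P:path}(c) show that $\BP\{D^\eps_{\T_\eps}\le C\delta\}\to1$ for every small $\delta$. By Proposition \ref{P:path}(a), $D^\eps_{\T_\eps}$ stays bounded in every $L^p$ as $\eps\searrow0$. This gives (ii), which in turn implies (iii).

Assume (iii). Lemma \ref{L:lower} forces $\eps^2\log\T_\eps\to0$. Proposition \ref{P:path}(b) forces $\BP\{\chi_\delta\le\T_\eps\}\to0$ for every $\delta$. Proposition \ref{P:exit} then gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
We discard the null event $\{M_1=0\}$. By \eqref{E:chain} and Lemma \ref{L:normal},
\[
|H(\xi_n)|\le\rho|H(\xi_{n-1})|+2\eps M_\T\qquad\text{for }1\le n\le\T\wedge\chi_{\delta_1}.
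\]
For these $n$ we get $|\xi_n|\le\delta\triangleq4\eps M_\T/(1-\rho)$. Thus there is $c_2>0$ such that, if $\eps M_\T\le c_2$, then $\chi_\delta>\T$ and Proposition \ref{P:path}(c) applies with this $\delta$. If $\eps M_\T>c_2$, we use Proposition \ref{P:path}(a) instead. Either way,
\begin{equation}\label{E:dom}
D^\eps_\T\le C\eps M_\T .
\end{equation}
Together with Lemmas \ref{L:gauss} and \ref{L:lower}, this proves (a).

Suppose that $\eps M_\T\le c_2$ and $n\le\T$. Since $|S_n-\theta|\le C\delta$ and $\osc_\T$ is subadditive, \eqref{E:chain} gives
\[
\xi_n-\eps\eta_n=-\rho(\xi_{n-1}-\eps\eta_{n-1})+\mathscr{O}(R).
\]
As $\rho<1$, we obtain $\xi_n-\eps\eta_n=\mathscr{O}(R)$ uniformly in $n$. Also $\Delta_n=\xi_n+\mathscr{O}(\delta^2)$. The function $\tilde\phi_n-\eps\phi_n$ is the constant $\Delta_n-\eps\eta_n$, which is therefore $\mathscr{O}(R)$. Proposition \ref{P:path}(c) yields
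\begin{equation}\label{E:lin}
\Big|\frac{D^\eps_\T}{\eps}-\max_{n\le\T}\|\phi_n\|_*\Big|\le C\big(\eps M_\T^2+\osc_\T(\eps M_\T)\big)\qquad\text{whenever }\eps M_\T\le c_2 .
\end{equation}
For fixed $\T$, the right side tends to zero by continuity of the paths. In the setting of (c), Lemma \ref{L:gauss} shows that almost surely $\eps M_{\T_\eps}\to0$. Applying that lemma with $\delta=1/j$, $j\in\BN$, we see that the right side of \eqref{E:lin} is almost surely $o(\sqrt{\log\T_\eps})$. The last assertion of the lemma identifies the limit in (c). Finally, by (a) the normalised distances in (b) and (c) are bounded in every $L^p$, so both limits also hold in $L^p$.
\end{proof}

\section{Proofs of Lemmas}\label{S:Proofs}

\begin{proof}[Proof of Lemma \ref{L:deform}]
(a) If $\cost(\lambda)<1$, then $Y^\eps\circ\lambda=y$ on $[0,\T]$. The function $y$ jumps upwards at $1,\dots,\T$, and $Y^\eps$ can jump upwards only at integers. So $\lambda(1)<\dots<\lambda(\T)$ are integers in $(0,\T]$, which forces $\lambda(n)=n$. The downward jumps are also matched in order, so $\lambda(n-1+\theta)=\tau_n$.

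(b) Implied constants may depend on $K$. Since $\Lip(h_n)\le\frac12$, we have $\lambda\in\Lambda_\T$ and
\[
\gamma_\T(\lambda)=\operatorname{ess\,sup}|\log\lambda'|=\max_{n\le\T}\Lip(h_n)+\mathscr{O}(\delta^2).
\]
The map $t\mapsto t+h_n(t)$ sends $[0,\theta]$ onto $[0,S_n]$ and $[\theta,1]$ onto $[S_n,1]$. Hence $Y^\eps\circ\lambda=y$ by Proposition \ref{P:formulas}.

Let $t\in[0,\theta]$ and $t'\triangleq t+h_n(t)$. Both $t'-t$ and $S_n-\theta$ are $\mathscr{O}(\delta)$, and $\xi_n=\Delta_n+\mathscr{O}(\delta^2)$. By \eqref{E:chain} and the subadditivity of $\osc_\T$,
\[
g(\xi_{n-1})+\eps N_n(t')=\xi_n+\eps\big(N_n(t')-N_n(S_n)\big)=\tilde\phi_n(t)+\mathscr{O}(R).
\]
Insert this in \eqref{E:on}, and use $x_\aon'=v$ and $\tilde\phi_n=\mathscr{O}(\delta)$. We get
\[
X^\eps_{\lambda(n-1+t)}-x(n-1+t)=v(t)\big(h_n(t)-\tilde\phi_n(t)\big)+\mathscr{O}(R).
\]
For $t\in[\theta,1]$, formula \eqref{E:off} shows that the same difference equals
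\[
x(t)\big(e^{-b(h_n(t)-\Delta_n)}-1\big)=-b\,x(t)\big(h_n(t)-\tilde\phi_n(\theta)\big)+\mathscr{O}(\delta^2).
\]
These two expressions and the formula for $\gamma_\T(\lambda)$ match the three terms of $J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:tube}]
Fix $L\ge0$ and a family of real triples $(t_i,p_i,w_i)$ with $w_i\ge0$. We claim that an $L$-Lipschitz function $h$ with $|h(t_i)-p_i|\le Lw_i$ for all $i$ exists if and only if
\begin{equation}\label{E:pairs}
|p_i-p_j|\le L\,(|t_i-t_j|+w_i+w_j)\qquad\text{for all }i,j .
\end{equation}
Necessity is the triangle inequality. For sufficiency we use McShane's formula \cite{McS} and set $h(t)\triangleq\inf_j\{p_j+Lw_j+L|t-t_j|\}$. The choice $j=i$ gives $h(t_i)\le p_i+Lw_i$, and \eqref{E:pairs} gives $h(t_i)\ge p_i-Lw_i$. In particular $h$ is finite, and hence $L$-Lipschitz.

Since $h(\theta)$ is prescribed for $h\in\mathscr{A}(\phi)$, the requirement $J(h,\phi)\le L$ splits into two problems of this kind. On $[0,\theta]$ the triples are $(0,0,0)$, $(\theta,\phi(\theta),0)$ and $(t,\phi(t),w(t))$ for $t\in[0,\theta]$. Here \eqref{E:pairs} says that $|\phi(\theta)|\le L\theta$ and that the last three terms in \eqref{E:norm} are at most $L$. On $[\theta,1]$ the triples are $(\theta,\phi(\theta),0)$, $(1,0,0)$ and $(t,\phi(\theta),1/(b\,x(t)))$ for $t\in[\theta,1]$. Here \eqref{E:pairs} says that $|\phi(\theta)|\le L(1-\theta)$ and that $|\phi(\theta)|\le L\{1-t+1/(b\,x(t))\}$ for all such $t$. Both problems are therefore solvable exactly when $\|\phi\|_*\le L$.
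\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gauss}]
We use the Borell--TIS inequality \cite[Theorem 2.1.1]{AT} in the following form. If $\Gamma$ is the maximum modulus of a continuous centred Gaussian process on a compact set, with variances at most $s^2$, then $\BE\Gamma<\infty$ and $\BP\{\Gamma>\BE\Gamma+u\}\le e^{-u^2/(2s^2)}$ for $u>0$. Let $\Gamma_1,\Gamma_2,\dots$ be such variables, with a common $s$ and with $\BE\Gamma_n\le A$. A union bound and the Borel--Cantelli lemma give, respectively,
\begin{equation}\label{E:BTIS}
\begin{gathered}
\BP\Big\{\max_{n\le\T}\Gamma_n>A+s\sqrt{2\log\T}+u\Big\}\le e^{-u^2/(2s^2)},\\
\limsup_{\T\to\infty}\frac{\max_{n\le\T}\Gamma_n}{\sqrt{2\log\T}}\le s\quad\text{almost surely.}
\end{gathered}
\end{equation}
The assertions about $M_\T$ and $\osc_\T(\delta)$ follow, with $s^2=q(1)$ and $s^2=w(1)^2\delta$.

Let $\rho<1$. Then $\Var\eta_n=q_\infty(1-\rho^{2n})$ increases to $q_\infty$, and so $\sup_n\BE\|\phi_n\|_*<\infty$. The norm \eqref{E:norm} is the maximum modulus of four families of linear functionals. Evaluated at $\phi_n$, those in the first three families have standard deviations which are nondecreasing in $n$ and tend to the corresponding ratios in \eqref{E:Sigma}. A functional in the fourth family, with $l\triangleq t-s$, has standard deviation at most
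\[
\frac{\sqrt{q(s+l)-q(s)}}{l+w(s)}=\Big(\frac{e^{2al}-1}{2a}\Big)^{1/2}\frac{w(s)}{l+w(s)} .
\]
This is nondecreasing in $s$, and at $s=\theta-l$ it is one of the ratios in the last term of \eqref{E:Sigma}. So all variances are at most $\Sigma^2$, and \eqref{E:BTIS} gives the upper bound.

For the lower bound, choose a functional $\mathcal{L}$ from the first three families such that $\Var\mathcal{L}(\phi_k)\to\Sigma^2$ as $k\to\infty$. Fix $k$. Iterating the definition of $\phi_n$ gives
\[
\phi_{jk}=\phi^{(j)}+(-\rho)^k\eta_{(j-1)k},
\]
where $\phi^{(j)}$ is built from $N_{(j-1)k+1},\dots,N_{jk}$ as $\phi_k$ is from $N_1,\dots,N_k$. Thus the $\mathcal{L}(\phi^{(j)})$ are independent copies of $\mathcal{L}(\phi_k)$. The maximum of the first $n$ terms of an independent standard normal sequence is almost surely asymptotic to $\sqrt{2\log n}$. Moreover, $|\eta_n|\le M_\T/(1-\rho)$ for $n\le\T$. Consequently, almost surely,
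\[
\liminf_{\T\to\infty}\frac{\max_{n\le\T}\|\phi_n\|_*}{\sqrt{2\log\T}}\ge\sqrt{\Var\mathcal{L}(\phi_k)}-C\rho^k .
\]
Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lower}]
Let $\tail$ denote the upper tail of the standard normal law, and put $L\triangleq\sqrt{\log(1+\T)}$. The usual asymptotics of $\tail$ show that $\inf_{\T\in\BN}\T\,\tail(L)>0$. Let $u\triangleq\varsigma\eps L$, where $\varsigma\in(0,\delta_0]$ is a small constant depending only on the parameters.

\emph{Suppose that $u\le\delta_0$.} We look for an early switch. Let $t_u\triangleq\theta+\psi^{-1}(-u)\in[\theta/2,\theta)$. On $\{\chi_u\ge n\}$ we have $|g(\xi_{n-1})|\le C_1u$ for a constant $C_1$. If in addition
\[
\eps N_n(t_u)<-(C_1+1)u,
\]
then $S_n<t_u$, and so $\xi_n=\psi(S_n-\theta)<-u$. The displayed event is independent of $\filt_{n-1}$. Its probability is at least $\tail(L)$, provided $(C_1+1)\varsigma\le\sqrt{q(\theta/2)}$. Hence $\BP\{\chi_u\le\T\}\ge1-e^{-\T\tail(L)}\ge c$, and Proposition \ref{P:path}(b) gives the claim.

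\emph{Suppose that $u>\delta_0$.} Then $\T\ge2$. We look for a time at which $X^\eps\le-u$. Since $x>0$, such a time in $[0,\T]$ implies $D^\eps_\T\ge u$. Let $\Phi_t(x)\triangleq m-(m-x)e^{-at}$. Choose $r_1\in[re^{-b/2},r)$ with $\Phi_{1/2}(r_1)\ge r$, and then $t_0\in(0,1)$ with $r_2\triangleq\Phi_{t_0}(r_1)<r$. Almost surely the switch is {\sc on} at each integer time $k$. For $t\le1$, until it goes {\sc off},
\[
X^\eps_{k+t}=\Phi_t(X^\eps_k)-\eps v(t)N_{k+1}(t).
\]
If $X^\eps_k>r_1$ and $N_{k+1}(1/2)\le0$, the switch goes {\sc off} by time $k+1/2$, and therefore $X^\eps_{k+1}\le r_1$. If $X^\eps_k\le r_1$, consider the event
\[
\min_{t\le t_0}N_{k+1}(t)>-\frac{r-r_2}{v_0},\qquad N_{k+1}(t_0)\ge\frac{(1+r/\delta_0)\,\varsigma L}{v(t_0)} .
\]
On this event the switch remains {\sc on} up to time $k+t_0$, and $X^\eps_{k+t_0}\le r-(1+r/\delta_0)u\le-u$. By the reflection principle, its probability is $\tail(k_1)-\tail(k_1+k_2)$, where
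\[
k_1\triangleq\frac{(1+r/\delta_0)\,\varsigma L}{v(t_0)\sqrt{q(t_0)}},\qquad k_2\triangleq\frac{2(r-r_2)}{v_0\sqrt{q(t_0)}} .
\]
We have $\tail(k_1+k_2)\le e^{-k_2^2/2}\tail(k_1)$, and $k_1\le L$ for small $\varsigma$. So this probability is at least $c\tail(L)$.

Combining the two possibilities for $X^\eps_k$, we find that, conditionally on $\filt_k$, the process $X^\eps$ visits $(-\infty,-u]$ during $[k,k+2]$ with probability at least $c\tail(L)$. Using $\lfloor\T/2\rfloor\ge\T/3$ consecutive intervals of this form, we get $\BP\{D^\eps_\T\ge u\}\ge1-e^{-c\T\tail(L)}\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:normal}]
We first define $H$ near $0$. For $\rho\ne1$ we use Koenigs' theorem \cite[Theorem 8.2]{Mil}: if $g$ is analytic near its fixed point $0$ and $|g'(0)|\notin\{0,1\}$, there is a unique analytic germ $H$ with $H(0)=0$, $H'(0)=1$ and $H\circ g=g'(0)H$. Since our $g$ is real, uniqueness implies that $H$ is real.

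For $\rho=1$, we have
\[
g(\xi)=-\xi-\frac{b-a}2\,\xi^2-\frac{(b-a)(b-2a)}6\,\xi^3+\mathscr{O}(\xi^4).
\]
Take $H(\xi)\triangleq\xi+\frac14(b-a)\xi^2$. Since $g(\xi)^2=\xi^2+(b-a)\xi^3+\mathscr{O}(\xi^4)$,
\[
H(g(\xi))+H(\xi)=\Big[\frac{(b-a)^2}4-\frac{(b-a)(b-2a)}6\Big]\xi^3+\mathscr{O}(\xi^4)=\kappa\xi^3+\mathscr{O}(\xi^4).
\]
Thus $F(\xi)=\kappa\xi^2+\mathscr{O}(|\xi|^3)$. If $a=b$, then $g(\xi)=-\xi$, $H$ is the identity and $F\equiv0$.

To obtain a function on $\BR$, multiply $H'-1$ by a smooth cutoff with values in $[0,1]$, which equals $1$ near $0$ and has compact support in a neighbourhood where $|H'-1|\le\frac12$. Then add $1$ and integrate from $0$. This leaves $H$ unchanged near $0$, so all the claims hold for small $\delta_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:mart}]
We work on the event $\{\chi\ge j\}\in\filt_{j-1}$, and write $\zeta_j\triangleq N_j(S_j)$ and $H'_j\triangleq H'(g(\xi_{j-1}))$. The time $S_j\le1$ is a stopping time for $(\filt_{j-1+t})$. By optional stopping and the It\^o isometry,
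\begin{equation}\label{E:moments}
\begin{gathered}
\BE[\zeta_j\mid\filt_{j-1}]=0,\qquad\BE[\zeta_j^2\mid\filt_{j-1}]\le q(1),\\
\BE[(\zeta_j-N_j(\theta))^2\mid\filt_{j-1}]=\BE\big[\,|q(S_j)-q(\theta)|\mid\filt_{j-1}\big].
\end{gathered}
\end{equation}
Taylor's formula gives
\[
H(\xi_j)-H(g(\xi_{j-1}))=\eps H'_j\zeta_j+\mathsf{e}_j,\qquad|\mathsf{e}_j|\le\|H''\|_\infty\,\eps^2\zeta_j^2 .
\]
Both for $\rho=1$ and for $\rho>1$, we have $\sum_{j\le\T}\rho^{-j}\le CV_\T^2$. The remainders $\mathsf{e}_j$ therefore contribute at most $C\|H''\|_\infty\eps^2V_\T^2$ to each of \eqref{E:Q1} and \eqref{E:Q2}. The terms $\eps(-\rho)^{-j}H'_j\zeta_j1_{\{\chi\ge j\}}$ are martingale differences with conditional variances at most $C\eps^2\rho^{-2j}$. Doob's $L^2$ inequality, applied from time $\mathsf{n}$, now gives \eqref{E:Q1}.

For \eqref{E:Q2}, Proposition \ref{P:formulas} shows that $|\psi(S_j-\theta)|\le|\xi_j|$, whether or not $S_j<1$. On $\{\chi_\delta\ge j\}$ we thus have $|S_j-\theta|\le C|\xi_j|\le C(\delta+\eps|\zeta_j|)$, and also $|H'_j-1|\le C\delta$. By \eqref{E:moments}, the martingale differences
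\[
\mathsf{d}_j\triangleq\big(H'_j\zeta_j-N_j(\theta)\big)1_{\{\chi_\delta\ge j\}}
\]
satisfy $\BE\,\mathsf{d}_j^2\le C(\delta+\eps)$. On $\{\chi_\delta>\T\}$, we have $Q_\T-\eps G_\T=\sum_{j\le\T}(-\rho)^{-j}(\eps\mathsf{d}_j+\mathsf{e}_j)$. By orthogonality, $\sum_{j\le\T}(-\rho)^{-j}\mathsf{d}_j$ has $L^2$ norm at most $CV_\T\sqrt{\delta+\eps}$. This proves \eqref{E:Q2}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{BKYY} S. Banerjee, M. S. Karthik, G. Yuan and J. A. Yorke, Bifurcations in one-dimensional piecewise smooth maps---theory and applications in switching circuits, \emph{IEEE Trans. Circuits Systems I} 47 (2000), 389--394.
\bibitem{BM} P. Baxendale and J. Mayberry, A spectral analysis of the sequence of firing phases in stochastic integrate-and-fire oscillators, arXiv:0907.3700.
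\bibitem{dBBCK} M. di Bernardo, C. J. Budd, A. R. Champneys and P. Kowalczyk, \emph{Piecewise-smooth Dynamical Systems: Theory and Applications}, Springer, 2008.
\bibitem{Bil} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{GM} G. Giacomin and M. Merle, Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times, \emph{Bernoulli} 21 (2015), 2242--2288.
\bibitem{HM} P. Hitczenko and G. S. Medvedev, The Poincar\'e map of randomly perturbed periodic motion, arXiv:1206.0380.
\bibitem{HJ} G. H\"ogn\"as and B. Jung, Exit times for some nonlinear autoregressive processes, arXiv:1912.08514.
\bibitem{KP1} A. Khan and C. D. Pahlajani, Random perturbations of systems with periodic impulse effects, arXiv:2603.22676.
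\bibitem{KP2} A. Khan and C. D. Pahlajani, Fluctuation analysis for a randomly perturbed dynamical system with state-dependent impulse effects, arXiv:2605.11877.
\bibitem{Kif} Y. Kifer, The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point, \emph{Israel J. Math.} 40 (1981), 74--96.
\bibitem{McS} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.
\bibitem{Mik} T. Mikami, Weak convergence on the first exit time of randomly perturbed dynamical systems with a repulsive equilibrium point, \emph{Hokkaido Math. J.} 26 (1997), 669--684.
\bibitem{Mil} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.
\bibitem{Pah} C. D. Pahlajani, Randomly perturbed switching dynamics of a dc/dc converter, arXiv:1601.00843.
\end{thebibliography}

\end{document}
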